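# How Many Belief Values Are Needed To Combine Independent Evidence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole conjectured that uncertainty cannot be managed usefully with finitely many belief values. In this paper, the number of values required is determined for a basic task: deciding among $q$ hypotheses from $n$ conditionally independent findings. Each finding enters the computation once. Findings may be combined in any bracketing, by arbitrary tables of bounded arity. If a finding has at most $a$ outcomes, for a fixed $a\ge q$, then $\Theta((\log n)^{(q-1)/2})$ values are always sufficient, and in the worst case necessary, to come within a small fixed distance of the Bayes optimum.

For identically distributed findings of strength $n^{-1/2}$ we also determine what fewer values can do. With $L$ values, the best advantage over chance in identifying one of several equally likely hypotheses is $n^{-\Theta(1/L^2)}$, up to constant factors. As $L$ grows, the best limiting performance rises in steps at $L\asymp(\log n)^{k/2}$, and the height of each step is found exactly.

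## 1 Introduction

This work starts from a question raised in the design of a diagnostic system: can a small vocabulary of belief values take the place of real probabilities? Xiang, Beddoes and Poole [Xiang 89] classified the finite totally ordered models of the probabilistic logic of [Aleliunas 88], and observed that evidence fails to accumulate in them. They conjectured that the fault lies in finiteness itself.

To decide such a conjecture one must allow all finite mechanisms, whatever axioms they obey, and judge them by their decisions. We adopt the following rules.

**R1** Every intermediate result is one of $L$ values. No order or algebraic law is imposed.

**R2** Each operation has a bounded number of arguments. Its table may be designed for the problem at hand and may differ from step to step.

**R3** The bracketing is free, but each finding and each intermediate result is used once. Some such rule is needed, since with unrestricted reuse two values can simulate binary arithmetic.

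**R4** The findings are independent given the hypothesis.

A procedure that passes $r$ elements, or ranges of elements, of a finite algebra $P$ at each step is covered by taking $L=|P|^{2r}$.

Under these rules the conjecture is true: every fixed vocabulary wastes all but a polynomially small part of a large body of weak evidence (Theorem 1). The margin is narrow, however. For $q$ hypotheses and findings with boundedly many outcomes, $O((\log n)^{(q-1)/2})$ values suffice, and this order cannot be improved in general (Theorem 3). Theorem 2 describes the range in between for weak evidence.

The closest earlier work is [Jain 19], on a binary signal broadcast down a regular tree. There, $L$-valued messages miss the reconstruction threshold by an amount lying between two inverse powers of $L$. We borrow its idea that a nearly lossless message must be nearly Gaussian, which an $L$-valued message cannot be. Applied directly to our problem, that idea loses a factor $\log L$ and needs a balanced tree. Lemmas 4 and 6 remove both limitations, and Lemma 4 works in every dimension.

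Other earlier results restrict the bracketing or the operations. Regular trees are treated in [Kanoria 11], and monotone Boolean formulas in [Valiant 84, Boppana 85]. Reading findings one at a time is the subject of finite-memory inference [Hellman 70, Braverman 20, Braverman 21, Wu 26]. Our lower bounds hold for all bracketings at once.

## 2 Finite calculi of evidence

### 2.1 Problems and expressions

A *problem* has $q\ge2$ hypotheses $\theta$ with a positive prior $\pi$, findings $X_1,\dots,X_n$ with finitely many outcomes, a finite set of actions, and utilities $u(\theta,\cdot)\in[0,1]$. The findings are independent given $\theta$. In *identification*, the action is a guess of $\theta$, with utility 1 if it is right and 0 otherwise. An arity bound $b\ge2$ is fixed throughout.

**Definition 1** *An **$L$-valued expression** is a rooted tree with one leaf for each finding and at most $b$ children at each internal node. The message $M_v$ of a leaf is its finding. The message of an internal node takes at most $L$ values, and is a function of its children's messages and an independent random coin. The action is chosen from the message of the root, which is an internal node.*

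The coins are only a convenience, since they can be fixed without lowering the expected utility.

**Definition 2** *A **weak problem** is one in which, given $\theta$, every finding has the law*
$$p(x)\bigl(1+h_\theta\cdot\psi(x)/\sqrt n\bigr).$$
*Here $\psi$ takes values in $\mathbb R^d$, $d\ge1$, and has mean $0$ and covariance $I$ under $p$. The differences $h_\theta-h_{\theta'}$ span $\mathbb R^d$. The data $p,\psi,h,\pi,u$ do not depend on $n$. We write $U_n(L)$ for the best expected utility of an $L$-valued expression, and $V_0$ for the best expected utility without any findings.*

We always take $n$ large enough that $|h_\theta\cdot\psi|\le\sqrt n/2$. The letters $c,C$ denote positive constants. They may depend on $b$ and on the fixed parameters of a statement, but never on $n$, $L$ or the tree.

### 2.2 Scores and losses

Let the leaves of an expression hold arbitrary independent inputs. Give leaf $i$ a *score* $\xi_i\in\mathbb R^d$, a function of its input with mean zero. For each node put
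$$Y_v=E\Bigl[\sum_{i\text{ under }v}\xi_i\Bigm|M_v\Bigr].$$
For an internal node put
$$D_v=\sum_{z\text{ child of }v}Y_z-Y_v,\qquad \ell_v=E|D_v|^2 .$$
We call $\ell_v$ the *loss* at $v$. The following accounting is standard for Fisher information.

**Lemma 1** *We have $E[D_v\mid M_v]=0$. The $D_v$ are pairwise orthogonal, and*
$$\sum_v\ell_v=E\Bigl|\sum_i\xi_i-Y_{\rm root}\Bigr|^2=\sum_iE|\xi_i|^2-E|Y_{\rm root}|^2 .$$

Proof: By independence, $\sum_zY_z$ is the conditional mean of the total score under $v$, given the children's messages and the coin of $v$. Conditioning on $M_v$ gives the first claim.

Incomparable nodes have independent $D$'s. If $z$ is below $v$, then $D_v$ depends on the subtree of $z$ only through $M_z$, so it is orthogonal to $D_z$. Finally, $\sum_vD_v=\sum_i\xi_i-Y_{\rm root}$. □

In particular, if $M_v$ is a rounding $Q$ of $W=\sum_zY_z$, then $\ell_v\le E|W-Q|^2$. Our roundings come from a variant of classical quantization bounds [Panter 51, Pierce 70].

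**Lemma 2** *Fix $r$. Let $W=W_1+\dots+W_r$ be real, with $\|W_j\|_1^{1/3}\|W_j\|_4^{2/3}\le\sigma$ for each $j$. For every $L\ge2$ there is a nondecreasing function $Q$ of $W$ with at most $L$ values and $E(W-Q)^2\le C\sigma^2/L^2$.*

Proof: For $i\in\mathbb Z$ let $v_i=4^iP(2^i\le|W|<2^{i+1})$. Markov's inequality gives
$$v_i\le C\sum_j\min\bigl(2^i\|W_j\|_1,\;4^{-i}\|W_j\|_4^4\bigr).$$
Each minimum is at most $\sigma^2$ and decays geometrically on both sides of its peak. Hence $F=\sum_iv_i^{1/3}\le C\sigma^{2/3}$. We may assume $F>0$.

Place a point at $0$, and $L_i=\lfloor (L-1)v_i^{1/3}/(2F)\rfloor$ equally spaced points in each half of the $i$th shell. Round to the nearest point. The $i$th shell contributes at most $Cv_i/(L_i+1)^2\le CF^2v_i^{1/3}/L^2$ to the error. Summing gives $CF^3/L^2$. □

Scores control decisions in the following way.

**Lemma 3** *Let $T$ be a set of leaves of an expression for a weak problem. Suppose that $\|Y_{\rm root}\|_2\le\delta\sqrt n$ for every product law of the findings, and for all real scores with $|\xi_i|\le1$ that vanish outside $T$. Then, under each hypothesis, replacing the findings in $T$ by independent samples from $p$ changes the law of the root message by at most $C\delta$ in total variation.*

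Proof: Put $f=h_\theta\cdot\psi/\sqrt n$, and give the findings in $T$ the law $p(1+tf)$, for $0\le t\le1$. Under this law the variables $\xi_i=f(X_i)/(1+tf(X_i))$, $i\in T$, have mean zero and are bounded by $C/\sqrt n$. The derivative of $P_t(M_{\rm root}=x)$ in $t$ is $E_t[Y_{\rm root};M_{\rm root}=x]$. Sum the absolute values over $x$ and integrate over $t$. □

We shall also give the leaves positive *weights* $w_i$. The weight $w_v$ of a node is the total weight under it. Fix $\kappa\ge3d^2$, and call the scores *regular* if
$$\operatorname{Cov}\xi_i\le w_iI,\qquad E|\xi_i|^4\le\kappa w_i^2 .$$
By independence and Jensen's inequality, the same bounds then hold for every $Y_v$ and $w_v$.

To *prune at $S$* is to turn each highest node of weight at most $S$ into a leaf, with input $M_v$, score $Y_v$ and weight $w_v$. Pruning preserves regularity. It does not change $Y_v$ or $\ell_v$ at the remaining internal nodes.

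## 3 Problems with finite calculi

A finite calculus loses evidence in two ways. Rounding errors accumulate across scales, and small pieces of evidence are lost when joined directly to large ones. No bracketing avoids both.

### 3.1 Accumulation of rounding

**Lemma 4** *Fix an integer $0\le k<d$ and $\varepsilon>0$, and put $m=k+1$. Suppose that the scores are regular, the total weight is $N$, every leaf has weight at most $NL^{-10}$, and $\sum_iE|\xi_i|^2\ge(k+\varepsilon)N$. If $L$ exceeds a constant, then*
$$\Lambda:=\sum_v\ell_v\ \ge\ cNL^{-2/m}\log L .$$

An individual node can be lossless, for instance when it adds values on a common lattice. We therefore bound the loss along many paths that overlap little.

Proof: We may assume $\Lambda\le NL^{-2/m}\log L$. Put $\delta=L^{-1/m}$.

(1) *Blocks.* Order the leaves from left to right and cut them into consecutive blocks with weights in $[\delta N,3\delta N]$. The total score of a block $P$ has covariance $\Sigma_P\le w_PI$. So the blocks with $\operatorname{tr}\Sigma_P\ge(k+\varepsilon/2)w_P$ have total weight at least $\varepsilon N/(2d)$.

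In such a block the $m$th largest eigenvalue of $\Sigma_P$ is at least $\varepsilon w_P/(2d)$. The principal minors of order $m$ sum to the $m$th elementary symmetric function of the eigenvalues, so one of them is at least $cw_P^m$. The corresponding submatrix is at most $w_PI_m$, and hence at least $cw_PI_m$.

Choose $r\ge c/\delta$ of these blocks, $P_1,\dots,P_r$ from left to right, that share the same $m$ coordinates. Discard the other coordinates. This can only lower the losses.

(2) *Loss between a block and an ancestor.* Let $t(v)$ be the number of chosen blocks lying entirely under $v$, and let $P$ be one of them. Let $A$ be the set of internal nodes on the paths from $P$ to $v$, including $v$. We claim that
$$\sum_{z\in A}\ell_z\ge c\,\delta N\,t(v)L^{-2/m}.\tag{a}$$

Let $W$ be the total score of $P$. Telescoping gives
$$\sum_{z\in A}D_z=W+R-Y_v ,$$
where $R$ is the sum of $Y_z$ over the roots $z$ of the subtrees that hang from $A$ and avoid $P$. Thus $R$ is independent of the inputs in $P$. If $R'$ is the total leaf score of those subtrees, then $E|R-R'|^2\le\Lambda$ by Lemma 1.

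Put $\rho=c_1(\delta Nt(v))^{1/2}L^{-1/m}$. Take a smooth $f:\mathbb R^m\to[0,1]$ that equals 1 within distance $\rho$ of the at most $L$ values of $Y_v$, vanishes beyond distance $3\rho$, and has third derivatives bounded by $C\rho^{-3}$. Let $G,G'$ be centered Gaussians with the covariances of $W,R'$, independent of each other and of everything else. We pass through
$$Ef(W+R),\quad Ef(G+R),\quad Ef(G+R'),\quad Ef(G+G').$$

In the first and last steps, replace the leaf scores by Gaussians one at a time (Lindeberg's method). By Taylor's formula the change is at most
$$C\rho^{-3}\sum_iw_i^{3/2}\le Cc_1^{-3}L^{9/(2m)-5}\le Cc_1^{-3}L^{-1/2}.$$
The function $y\mapsto Ef(G+y)$ has Lipschitz constant at most $C(\delta N)^{-1/2}$. So the middle step costs at most
$$C\bigl(\Lambda/(\delta N)\bigr)^{1/2}\le C(L^{-1/m}\log L)^{1/2}.$$
Finally, $G+G'$ has covariance at least $c\,\delta Nt(v)I_m$. Bounding its density gives
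$$Ef(G+G')\le CL\rho^m(\delta Nt(v))^{-m/2}=Cc_1^m .$$

Choose $c_1$ small and then $L$ large, so that $Ef(W+R)\le1/2$. Then $|W+R-Y_v|\ge\rho$ with probability at least $1/2$. Orthogonality of the $D_z$ gives (a).

(3) *Counting.* For $j<r$ let $v_j$ be the lowest common ancestor of $P_j\cup P_{j+1}$. Apply (a) to $P_j$ and $v_j$, and call the resulting set $A_j$.

If $z\in A_j$, then $P_j\cup P_{j+1}$ has a leaf under some child of $z$ and a leaf not under that child. The interval it spans therefore crosses one of the at most $b+1$ boundaries of the children of $z$. Each boundary is crossed for at most two indices $j$. So $z$ belongs to at most $2(b+1)$ of the sets $A_j$.

Mark one leaf in each chosen block. The marked leaves span a tree which, with unary nodes suppressed, has total leaf depth at least $r\log_br$. This total equals $\sum_z\tau(z)$, where $z$ runs over the branching nodes and $\tau(z)$ counts the marked leaves under $z$. Each branching node $z$ is the lowest common ancestor of two consecutive marked leaves, say those of $P_j$ and $P_{j+1}$. Then $v_j$ is at or above $z$, and
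$$t(v_j)\ge\max(2,\tau(z)-2)\ge\tau(z)/2 .$$
Distinct nodes $z$ have distinct indices $j$. Summing (a) therefore gives
$$2(b+1)\Lambda\ge c\,\delta NL^{-2/m}\,r\log r\ge cNL^{-2/m}\log L .\qquad\square$$

### 3.2 Indifference to small evidence

The next proof adapts the comparison of second moment and spread that was used for stacks of blocks in [Paterson 09].

**Lemma 5** *Let $M_0$ be constant. For $1\le j\le t$, let $M_j$ take at most $L$ values and be a function of $M_{j-1}$ and a fresh independent input. Let that input have a real score with $|\xi_j|\le a_j$. Put $Y_j=E[\xi_1+\dots+\xi_j\mid M_j]$. Then*
$$(E|Y_t|)^3\le32L\sum_ja_j^3 .$$

Proof: Put $\Phi_t(y)=|y|$. To obtain $\Phi_{j-1}$ from $\Phi_j$, take the values $y$ of $Y_{j-1}$ in turn, and replace the current function on $[y-a_j,y+a_j]$ by its chord. These moves only increase the function. It stays convex, 1-Lipschitz, and equal to $|y|$ for large $|y|$. Convexity gives
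$$E\Phi_j(Y_j)\le E\Phi_j(Y_{j-1}+\xi_j)\le E\Phi_{j-1}(Y_{j-1}).$$
Hence $E|Y_t|\le H:=\Phi_0(0)$.

A move on an interval of length $2a>0$ adds a function $\beta\ge0$ that vanishes at both ends. Let $e=\max\beta$. The move raises $\int(\Phi-|y|)$ by at most $2ae$. It raises $\int(1-\Phi'^2)$ by $\int\beta'^2\ge2e^2/a$. Both integrals start at zero, and at the end
$$\int(\Phi_0-|y|)\ge\frac{H^2}2,\qquad\int(1-\Phi_0'^2)\le2\int(1-\Phi_0'\operatorname{sgn}y)=4H .$$
By the Cauchy–Schwarz inequality over all moves,
$$H^2/2\le2\sum ae\le2(2H)^{1/2}\Bigl(L\sum_ja_j^3\Bigr)^{1/2}.\qquad\square$$

**Lemma 6** *Let the scores be real and regular, with total weight $N$. Let $0<s<S<N$, and let all leaves have weight at most $S$. Suppose that no leaf with nonzero score has an ancestor, itself included, with weight in $(s,S]$. Then*
$$\|Y_{\rm root}\|_4\le C\sqrt N\,(L^2s/S)^{\alpha},\qquad\alpha=1/108 .$$

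Proof: By regularity we may assume $\eta:=L^2s/S\le1$. Prune at $S$. Every internal node now has weight above $S$, and every leaf with nonzero score has weight at most $s$.

Put $R=\eta^{-\alpha}$. Split each $\xi_i$ into its parts on $\{|\xi_i|\le R\sqrt{w_i}\}$ and on the complement, and center both. The second parts have variances at most $\kappa w_i/R^2$ and fourth moments at most $16\kappa sw_i$. Their sum has $L^4$ norm at most $C(N^2R^{-4}+sN)^{1/4}\le C\sqrt N\eta^\alpha$. By linearity it remains to treat scores with $|\xi_i|\le2R\sqrt{w_i}$.

At most $N/S$ internal nodes have only leaves as children. Partition the internal nodes into vertical paths, one starting at each of these. Number the paths so that each comes after all paths that feed into it. Let $\mathcal F_j$ be generated by the top messages of the first $j$ paths. Let $T_j$ be the set of leaves whose parents are on path $j$, and put
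$$\Delta_j=E\Bigl[\sum_{i\in T_j}\xi_i\Bigm|\mathcal F_j\Bigr],\qquad N_j=S+\sum_{i\in T_j}w_i .$$
Then $\sum_jN_j\le2N$.

The inputs in $T_j$ are independent of $\mathcal F_{j-1}$, and they affect later paths only through the top message of path $j$. Thus the $\Delta_j$ are martingale differences. Their sum is the conditional mean of the total score given all the top messages, which include the root message.

Given $\mathcal F_{j-1}$, Lemma 5 applies to path $j$, with $\sum a^3\le CR^3\sqrt s\,N_j$. Since $N_j\ge S$, it gives
$$\|\Delta_j\|_1\le CR\sqrt{N_j}\,\eta^{1/6}.$$
Hoeffding's and Jensen's inequalities give $\|\Delta_j\|_4\le CR\sqrt{N_j}$ and $\|Y_{\rm root}\|_8\le CR\sqrt N$.

Now $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ and orthogonality yield $\|Y_{\rm root}\|_2\le CR\sqrt N\eta^{1/18}$. Then $\|\cdot\|_4\le\|\cdot\|_2^{1/3}\|\cdot\|_8^{2/3}$ yields $\|Y_{\rm root}\|_4\le CR\sqrt N\eta^{1/54}=C\sqrt N\eta^\alpha$. □

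### 3.3 Quantitative analysis of the two losses

**Proposition 1** *There is $c>0$, depending only on $b$, with the following property. In every $L$-valued expression with $L\ge2$, $n$ independent inputs and real scores $|\xi_i|\le1$,*
$$EY_{\rm root}^2\le2n^{1-c/L^2}.$$

Proof: An $L$-valued expression is also $L'$-valued for $L'>L$. So, after lowering $c$, we may assume that $L$ exceeds any given constant. Use the norm
$$\|Y\|_*=\max\bigl(\|Y\|_2,\ \|Y\|_4/\sqrt2\bigr).$$
Real scores are regular with $\kappa=4$ exactly when $\|\xi_i\|_*^2\le w_i$.

Put $K=L^{228}$ and $\gamma=c/L^2$, with $c$ small enough that $K^\gamma\le2$ and $\gamma\le\alpha$. We prove $\|Y_{\rm root}\|_*^2\le2n^{1-\gamma}$ by induction on $n$. For $n\le K$ this follows from $\|Y_{\rm root}\|_*^2\le n$.

For $n>K$, give every leaf weight 1 and prune at $S=nL^{-10}$. By induction the new leaves satisfy $\|Y_i\|_*^2\le2w_i^{1-\gamma}$. Put $s_j=2^{-j}n/K$. Class 0 consists of the new leaves with $w_i>s_0$, and class $j\ge1$ of those with $s_j<w_i\le2s_j$.

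Put $\lambda_j=(2s_j^{-\gamma})^{1/2}$. The scores equal to $Y_i/\lambda_j$ on class $j$ and to zero elsewhere are regular. If $Z_j$ is their conditional total given the root message, then $Y_{\rm root}=\sum_j\lambda_jZ_j$.

For class 0, expanding the fourth power gives
$$EZ_0^4\le3n^2+\sum_iw_i^2\le(3+L^{-10})n^2 .$$
Either these scores have total variance below $n/2$, or Lemma 4 applies with $k=0$ and $\varepsilon=1/2$. In both cases Lemma 1 and the last display give
$$\|Z_0\|_*\le\sqrt n\,(1-c_2L^{-2}\log L),$$
where $c_2$ depends only on $b$.

For $j\ge1$, Lemma 6 with $s=2s_j$ gives $\|Z_j\|_*\le C\sqrt n\,2^{-j\alpha}L^{-2}$. Since $\lambda_j=2^{j\gamma/2}\lambda_0$, the triangle inequality gives
$$\|Y_{\rm root}\|_*\le(2n^{1-\gamma})^{1/2}\,K^{\gamma/2}\bigl(1-c_2L^{-2}\log L+CL^{-2}\bigr).$$
For large $L$ the last factor is at most $\exp(-\tfrac12c_2L^{-2}\log L)$. This outweighs $K^{\gamma/2}$ when $c\le c_2/228$. □

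**Theorem 1** *For every weak problem, all large $n$ and all $L\ge2$,*
$$U_n(L)-V_0\le Cn^{-c/L^2}.$$
*For identification with a uniform prior, also $U_n(L)-V_0\ge cn^{-C/L^2}$.*

Proof: The upper bound follows from Proposition 1 and Lemma 3, with $T$ the set of all leaves.

For the lower bound, say $h_1\ne h_2$, and let $e$ be the unit vector along $h_1-h_2$. Work under $p$ with the scores $e\cdot\psi(X_i)$. Choose $\kappa\ge5$ bounding their fourth moment. Use a complete binary tree on at least half of the findings, and ignore the rest. Let each node round the sum of its children's $Y$'s by Lemma 2, using one table for each level.

If the children have kurtosis at most $\kappa$, their sum has kurtosis at most $(\kappa+3)/2\le0.8\kappa$. The node retains a fraction at least $1-C/L^2$ of the variance and does not increase the fourth moment. For $L$ above a constant this fraction is at least $0.9$, so the kurtosis stays at most $\kappa$. Hence
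$$\delta:=E|Y_{\rm root}|/\sqrt n\ge cn^{-C/L^2}.$$
For smaller $L$, the sign of a single score gives the same bound after $C$ is enlarged.

Let $f=\pm1$ be the sign of $Y_{\rm root}$, and put
$$F(h)=E_p\Bigl[f\prod_i\bigl(1+h\cdot\psi(X_i)/\sqrt n\bigr)\Bigr].$$
Then $\partial_eF(0)=\delta\le1$. Also $|F(h)|\le\exp(|h|^2/2)$ for complex $h$, so the second derivatives of $F$ are uniformly bounded on bounded sets.

Let the expression first replace each finding, with probability $1-t$, by a fresh sample from $p$. This changes $h_\theta$ to $th_\theta$. For $t=c\delta$,
$$F(th_1)-F(th_2)\ge t\delta|h_1-h_2|-Ct^2\ge c\delta^2 .$$
Guessing 1 when $f=1$ and 2 otherwise succeeds with probability at least $1/q+c\delta^2$. □

## 4 Can a larger set of values help?

### 4.1 Summing with few values

**Lemma 7** *Fix $a$, $k\ge1$, $A$ and $\varepsilon>0$. Let $n\ge2$ independent findings have at most $a$ outcomes each. Let $\xi_i(X_i)\in\mathbb R^k$, not necessarily centered, have total variance at most $A$. Then a binary expression with $C(\log n)^{k/2}$ values estimates $\sum_i\xi_i$ within $\varepsilon$ with probability at least $1-\varepsilon$. Its root takes at most $C$ values. A bounded number of such tasks, possibly with different laws for the findings, can use the same tree.*

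Proof: We may take $n$ large. Subtract constants so that $\xi_i$ vanishes at the likeliest outcome of $X_i$. Then $\sum_iE|\xi_i|^2\le(a+1)A$.

Set $\xi_i$ to zero at outcomes of probability below $n^{-2}$, and set to zero every coordinate of absolute value below $n^{-2}$. Outside an event of probability at most $a/n$, this changes the sum by $O(1/n)$. The remaining values are $O(n)$.

The *type* of a finding lists, for each outcome with $\xi_i\neq0$, the dyadic ranges of its probability and of the absolute values of its coordinates, with zero as a separate range. There are at most $K=\lceil(\log n)^C\rceil$ types. Center the $\xi_i$, and build a balanced binary tree for each type.

Consider a node with $N$ leaves. One coordinate of its total score is a sum over outcomes $x$ of terms
$$W_x=\sum_iy_i\bigl(1_{X_i=x}-p_i\bigr),$$
where all $|y_i|$ are within a factor 2 of some $y$, and all $p_i$ are within a factor 2 of some $\bar p$. With $\mu=N\bar p$,
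$$\|W_x\|_1\le Cy\min(\mu,\sqrt\mu),\qquad\|W_x\|_4^4\le Cy^4\max(\mu,\mu^2).$$
So $\|W_x\|_1^{1/3}\|W_x\|_4^{2/3}\le Cy\sqrt\mu$. Conditioning on the children's messages only lowers these norms.

Round each coordinate of the sum of the children's $Y$'s to $R$ values by Lemma 2. The quantities $y^2\mu$ sum to at most $CA$ over each level of all the trees. Thus the total loss is at most $CA(\log n)/R^2$. This is as small as we wish for $R=C\sqrt{\log n}$.

It remains to add the at most $K$ root scores. Replace by zero any of norm above $K$, which happens with probability at most $CA/K^2$, and center them again. Add them along a balanced binary tree. All partial sums have norm at most $2K^2$. Round coordinates smaller than $1/K$ to zero, and the others to relative accuracy $1/\log K$. This takes $O(\log^2K)$ values per coordinate, and the total loss is $O(1/K+1/\log K)=o(1)$.

Lemma 1 and Chebyshev's inequality give the required estimate. It lies within $C$ of the known mean with high probability, so a final node can round it to $C$ values. For several tasks, use the common refinement of their types. □

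### 4.2 The steps between chance and the Bayes optimum

For a weak problem and a matrix $0\le J\le I$, let $V(J)$ be the best expected utility from one observation with law $N(Jh_\theta,J)$. Writing $g(y)=\max_x\sum_\theta\pi_\theta y_\theta u(\theta,x)$, we have
$$V(J)=E\,g\Bigl(\bigl(e^{h_\theta\cdot Z-h_\theta^TJh_\theta/2}\bigr)_\theta\Bigr),\qquad Z\sim N(0,J).$$
The function $V$ is continuous. It is nondecreasing in $J$ by Jensen's inequality. Put
$$V_k=\max\{V(J):0\le J\le I,\ \operatorname{tr}J\le k\}.$$
This agrees with our earlier $V_0$, and $V_d$ is the limit of the Bayes optimum.

**Theorem 2** *For every weak problem and every integer $0\le k\le d$:*

1. *If $L_n=o((\log n)^{(k+1)/2})$, then $\limsup U_n(L_n)\le V_k$.*
2. *If $L_n/(\log n)^{k/2}\to\infty$, then $\liminf U_n(L_n)\ge V_k$.*
3. *For identification, $V_0<V_1<\dots<V_d$.*

Proof: (1) Enlarging $L=L_n$ if necessary, assume $L\to\infty$. Fix $\varepsilon>0$ and put $m=k+1$. Work under $p$, with scores $\psi(X_i)$ and unit weights. Call a node *poor* if
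$$w_v\le\sqrt n\quad\text{and}\quad E|Y_v|^2\le(k+\varepsilon)w_v .$$
Let $\mathcal G$ be the set of highest poor nodes, and $T$ the set of leaves under none of them. We first show that $T$ contributes nothing. If $k=d$ then $T$ is empty, so let $k<d$.

Put $B=L^{10}$ and $t^*=\lfloor\log_B\sqrt n\rfloor$, so that $t^*\to\infty$. For $2\le t\le t^*$, let $T_t$ be the set of leaves of $T$ that have an ancestor with weight in $(B^{t-1},B^t]$. The highest such ancestors $v$ have disjoint subtrees, and none of them is poor.

Prune the subtree of each such $v$ at $B^{t-2}$. Its leaf scores have total variance at least $E|Y_v|^2>(k+\varepsilon)w_v$, so Lemma 4 applies. Hence the nodes with weights in $(B^{t-2},B^t]$ lose at least $c|T_t|L^{-2/m}\log L$ in total. A node is counted for at most two values of $t$, and all losses together are at most $dn$. Therefore
$$\sum_t|T_t|\le\frac{CnL^{2/m}}{\log L}=o(nt^*).$$

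Choose $t$ with $|T_t|=o(n)$. Take any product law, and any real scores bounded by 1 and supported on $T$. The scores on $T_t$ contribute $o(\sqrt n)$ to $\|Y_{\rm root}\|_2$. By Lemma 6 with $s=B^{t-1}$ and $S=B^t$, the others contribute at most $C\sqrt nL^{-8\alpha}$. By Lemma 3 we may replace the findings in $T$ by samples from $p$, at a cost $o(1)$.

The root message is now a randomized function of the independent messages $M_v$, $v\in\mathcal G$. Its utility is at most
$$E_p\,g\Bigl(\bigl(\textstyle\prod_{v\in\mathcal G}r_{v,\theta}\bigr)_\theta\Bigr),\tag{b}$$
where $r_{v,\theta}$ is the likelihood ratio of $M_v$ with respect to $p$. Expanding the likelihood ratio of the findings under $v$ and conditioning on $M_v$ gives
$$r_{v,\theta}=1+h_\theta\cdot Y_v/\sqrt n+e_{v,\theta},\qquad Ee_{v,\theta}=0,\quad Ee_{v,\theta}^2\le C(w_v/n)^2 .$$

Pass to a subsequence that realizes the upper limit and on which $n^{-1}\sum_{\mathcal G}\operatorname{Cov}Y_v\to J$. Then $0\le J\le I$ and $\operatorname{tr}J\le k+\varepsilon$. We have $\sum_{\mathcal G}(w_v/n)^2\to0$ and $E|Y_v|^4\le\kappa w_v^2$. So Lyapunov's theorem gives $n^{-1/2}\sum_{\mathcal G}Y_v\Rightarrow Z\sim N(0,J)$. The same bounds give, in probability,
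$$\sum_ve_{v,\theta}\to0,\qquad\max_v|r_{v,\theta}-1|\to0,\qquad\sum_v(r_{v,\theta}-1)^2\to h_\theta^TJh_\theta .$$

Taking logarithms, the products in (b) converge jointly in law to $e^{h_\theta\cdot Z-h_\theta^TJh_\theta/2}$. Their second moments are at most $e^{|h_\theta|^2}$, so (b) tends to $V(J)$. Now let $\varepsilon\to0$.

(2) The case $k=0$ is trivial. Otherwise take a maximizing $J$, which by monotonicity may be assumed to have trace $k$. Its vector of eigenvalues is an average of 0–1 vectors with $k$ ones. So $J=\sum_j\lambda_j\Pi_j$ is a finite convex combination of orthogonal projections of rank $k$.

Divide the findings into groups of sizes $\lambda_jn+O(1)$. In group $j$, apply Lemma 7 under $p$ to the vectors $\Pi_j\psi(X_i)/\sqrt n$. Collect the boundedly many root messages at the top. This estimates the total of all these vectors to any fixed accuracy and confidence, with $C(\log n)^{k/2}$ values. The same holds under every $\theta$, because the likelihood ratios are bounded in $L^2$.

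Under $\theta$ the total converges in law to $N(Jh_\theta,J)$. Apply to the estimate a continuous randomized decision rule that is nearly optimal for this Gaussian observation.

(3) Let $J$ attain $V_k$, with $k<d$. Choose $J'\ne J$ with $J\le J'\le I$ and $\operatorname{tr}J'\le k+1$. Passing to $J'$ adds an independent Gaussian observation with matrix $J'-J$.

Suppose $\theta^*$ leads after the first observation. By the spanning assumption, some $\theta$ has $(h_\theta-h_{\theta^*})^T(J'-J)(h_\theta-h_{\theta^*})>0$. This $\theta$ overtakes $\theta^*$ with positive probability. Hence $V(J')>V(J)$. □

Since parts 1 and 2 also apply along subsequences, we obtain the following.

**Corollary 1** *In a weak problem, if $V_{k-1}<u^*<V_k$, then the least $L$ with $U_n(L)\ge u^*$ is $\Theta((\log n)^{k/2})$.*

### 4.3 Arbitrary findings

We now allow findings of any strength, each with its own laws $P_{\theta,i}$ on at most $a$ outcomes. Put
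$$H_i(\theta,\theta')=1-\sum_x\sqrt{P_{\theta,i}(x)P_{\theta',i}(x)},\qquad H=\sum_iH_i .$$
We use standard facts about the Hellinger distance. Each $H_i$ lies in $[0,1]$, and $\sqrt H$ satisfies the triangle inequality. The total variation distance between the two product laws lies between $1-e^{-H}$ and $\sqrt{2H}$.

**Lemma 8** *Fix $q,a,A$ and $\varepsilon>0$. If $H\le A$ for all pairs of hypotheses, then some binary expression with $C(\log n)^{(q-1)/2}$ values comes within $\varepsilon$ of the Bayes optimum. Its root takes at most $C$ values. A bounded number of such problems on the same findings can use the same tree.*

Proof: Let $p_i$ be the average of the laws $P_{\theta,i}$, and put $r_{\theta,i}=P_{\theta,i}/p_i\in[0,q]$. Work under the product of the $p_i$. Factoring differences of squares gives
$$\sum_iE(r_{\theta,i}-1)^2\le C\sum_{\theta'}H(\theta,\theta')\le CA .$$
So the likelihood ratios $\prod_ir_{\theta,i}$ are bounded in $L^2$. An event of sufficiently small probability is therefore unlikely under every hypothesis.

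Call an outcome *exceptional* if $|r_{\theta,i}-1|>1/2$ for some $\theta$. The expected number of exceptional outcomes is at most $CA$. Let $N_\theta$ be the product of the $r_{\theta,i}$ over the other outcomes. Then $EN_\theta\le e^{CA}$. Outside an event of arbitrarily small probability, the number of exceptional outcomes and all the $N_\theta$ are bounded by a constant $C_1$.

Let $\xi_i=(\log(r_{\theta,i}/r_{1,i}))_{\theta\ne1}$ at ordinary outcomes, and $\xi_i=0$ at exceptional ones. Then $\sum_iE|\xi_i|^2\le CA$. Estimate $\sum_i\xi_i$ by Lemma 7, with $k=q-1$ and accuracy $\delta$. Let each message also list up to $C_1$ exceptional vectors $(r_{\theta,i})_\theta$ from its subtree, rounded to multiples of $\delta$. This multiplies the number of values by a constant.

Outside the unlikely events, the root determines every likelihood ratio within $C\delta$, where $C$ does not depend on $\delta$, apart from the common positive factor $N_1$. That factor does not affect the best action. Acting on these estimates loses at most $C\delta$, plus the probability of the unlikely events. Choose $C_1$ large and then $\delta$ small. □

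**Theorem 3** *Fix $q\ge2$ and $a\ge q$. Let $L^*(n,\varepsilon)$ be the least $L$ such that every problem with $q$ hypotheses and $n$ findings, each with at most $a$ outcomes, has an $L$-valued expression within $\varepsilon$ of the Bayes optimum. For every sufficiently small fixed $\varepsilon>0$,*
$$L^*(n,\varepsilon)=\Theta\bigl((\log n)^{(q-1)/2}\bigr).$$

Proof: For the lower bound, take a weak identification problem with $q$ outcomes and $d=q-1$. By Theorem 2, $V_d>V_{d-1}$. For $\varepsilon<V_d-V_{d-1}$, apply Corollary 1 with $V_{d-1}<u^*<V_d-\varepsilon$.

For the upper bound it is enough to come within $O(\varepsilon)$, with an implied constant depending only on $q$. Among the intervals $(\varepsilon^{-3j},\varepsilon^{-3j-3}]$, $0\le j\le q^2$, one contains none of the numbers $H(\theta,\theta')$. Call it $(A,A\varepsilon^{-3}]$. By the triangle inequality, $H\le A$ is an equivalence relation on the hypotheses.

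Give each inequivalent pair a *pilot set* of findings. The pilot sets are disjoint, and each finding independently joins any given one with probability $\varepsilon^2/A$. By Chebyshev's and Markov's inequalities, some choice has both of the following properties.

- For each inequivalent pair, the sum of its $H_i$ over its own pilot set is at least $1/(2\varepsilon)$.
- For each equivalent pair, the sum of its $H_i$ over all pilot sets is $O(\varepsilon^2)$.

Ignore enough findings in each pilot set that the first sum lies in $[1/(2\varepsilon),1/(2\varepsilon)+1]$. Lemma 8 then gives a test for that pair with error $O(\varepsilon)$, in a separate subtree with $C\sqrt{\log n}$ values. With probability $1-O(\varepsilon)$ the true hypothesis wins all its tests. In that case no hypothesis of another class does so, and the true class is identified.

On the findings outside the pilot sets, apply Lemma 8 to each class with at least two members. Use a common tree, and let the messages be tuples. The exponents add up to at most $(q-1)/2$. Collect all the root messages at the top, and use the action proposed for the identified class.

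The result is within $O(\varepsilon)$ of an observer who is told the class and sees all findings outside the pilot sets. Within a class, the laws of the pilot findings differ by $O(\varepsilon)$ in total variation. So that observer falls short of the Bayes optimum by at most $O(\varepsilon)$. □

## 5 Order and associativity

Total order was judged in [Xiang 89] not to be the source of the difficulty. For weak problems with $d=1$ this can be confirmed. The tables built in the proof of Theorem 1 are commutative and order preserving. When $n$ is a power of two, they lose a fraction $O((\log n)/L^2)$ of the variance. They therefore reach the Bayes optimum in the limit as soon as $L/\sqrt{\log n}\to\infty$.

Associativity, which is also an axiom of probability algebras, is far more expensive. That it forces polynomially many values is the phenomenon found for biased coins in [Braverman 20, Braverman 21]. Here it takes the following form.

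**Corollary 2** *In a weak problem, map each finding into a semigroup of order $L$, and choose the action from the product. If $L=o(\sqrt n)$, the expected utility is at most $V_0+o(1)$.*

Proof: Bracket the product from left to right, and put $S=L\sqrt n=o(n)$. With unit weights, only the first $S$ leaves have an ancestor with weight in $(1,S]$. For scores bounded by 1, Lemma 6 gives
$$\|Y_{\rm root}\|_2\le\sqrt S+C\sqrt n\,(L/\sqrt n)^\alpha=o(\sqrt n).$$
Now apply Lemma 3. □

## 6 Conclusion

The conjecture of Xiang, Beddoes and Poole was examined for conditionally independent findings that are used once and combined by operations of bounded arity. In this setting it holds for every bracketing and every choice of tables. On weak problems, the advantage of a fixed vocabulary decays as a power of $n$, and the best exponent has order $1/L^2$.

A slowly growing vocabulary is nevertheless enough. For $q$ hypotheses and findings with a fixed number $a\ge q$ of outcomes, the required size has order $(\log n)^{(q-1)/2}$. On weak problems with two hypotheses, order $\sqrt{\log n}$ values suffice, while a single associative operation needs order $\sqrt n$.

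We have not determined the constant in the exponent of Theorem 1, or the performance when $L$ is a fixed multiple of $(\log n)^{k/2}$. Networks with further hidden variables, and expressions that use each finding several times, also remain to be studied.
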